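# How Often Must Learning Urns Be Normalized to Cycle in 2×2 Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posch showed that two players who learn from urns can cycle forever in a 2×2 game without a pure equilibrium. His urns are rescaled after every round, a step that changes no choice probability. We ask how many of these normalizations the cycling needs. For regularly thinned schedules, cycling has positive probability if and only if the relative gaps between normalizations are square summable. Thus $(\log n)^{2+\epsilon}$ normalizations in $n$ rounds suffice, and $(\log n)^2$ do not. Well-timed normalizations achieve much more. In almost every game of this kind, the least number that can sustain cycling has order $\log n$, and the least number that can prevent convergence has order $\log\log n$. In matching pennies, by contrast, no timing produces cycling with $O((\log n)^2)$ normalizations. *JEL classification: C73.*

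## 1 Introduction

A mixed Nash equilibrium is a convincing prediction for boundedly rational players only if some plausible process of adjustment takes them there. The simplest candidate is reinforcement. Each player keeps an urn, draws an action from it, and adds balls of the drawn type in proportion to the payoff received.

Posch (1994, 1997) studied this rule, in a version due to Arthur (1993). For 2×2 games without a pure equilibrium he proved that, with positive probability, the strategies approach a closed orbit of the replicator dynamics and circle the equilibrium forever. His algorithm has one further step: both urns are rescaled so that they hold $n$ balls in round $n$. Posch presents this step as a technical convenience.

Later work showed that it matters. Without it one obtains the rule of Erev and Roth (1998). Hopkins and Posch (2005) related that rule to the adjusted replicator dynamics of Maynard Smith (1982), and showed that the two rules can behave differently at the boundary. Beggs (2005) proved that the unnormalized strategies converge in constant-sum 2×2 games with a unique mixed equilibrium. In these games, therefore, the normalization causes the cycles. These are the closest results known to us. They concern the two extremes, normalizing always and normalizing never.

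We ask how much normalization is needed. The urns will be rescaled only at a deterministic sequence of rounds, with $N(n)$ rescalings up to round $n$. The answer involves three scales.

- If the normalizations are thinned out regularly, there is an exact summability criterion for cycling. It places the threshold at $N(n)=(\log n)^2$.
- If they are timed to the period of the cycle, $N(n)=O(\log n)$ suffices, and no smaller order does. This holds in all games outside an explicit class, which contains matching pennies.
- If the equilibrium payoffs of the two players differ, $N(n)=O(\log\log n)$ suffices to prevent convergence with probability one. Again no smaller order does.

In particular, normalizing less often can bring the cycles back.

The proofs use several classical ideas. The first threshold comes from averaging. The second construction is a subharmonic Melnikov argument (Guckenheimer and Holmes, 1983), and the third uses parametric resonance (Arnold, 1989). Our lower bounds rest on a Lyapunov function whose first term has the form used for the adjusted replicator dynamics (see Hofbauer and Sigmund, 1988). Lemma 4 follows the pattern of nonconvergence arguments such as that of Pemantle (1990).

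Sections 2 and 3 describe the algorithm and its expected motion. Section 4 gives conditions for convergence and section 5 gives conditions for oscillation. Section 6 combines them into the main theorems. The appendix contains the proofs.

## 2 The Game and the Learning Algorithm

Players A and B each have actions 1 and 2. When A takes $i$ and B takes $j$, they receive $a_{ij}>0$ and $b_{ji}>0$. We assume throughout that there is no pure Nash equilibrium. The actions can then be labelled so that
$$a_{11}>a_{21},\qquad a_{22}>a_{12},\qquad b_{21}>b_{11},\qquad b_{12}>b_{22}.\tag{1}$$

Let $x$ and $y$ be the probabilities with which A and B take action 1, and let $z=(x,y)\in Q=[0,1]^2$. The unique equilibrium $\theta=(x^*,y^*)$ is interior. We write
$$p=x-x^*,\qquad q=y-y^*,\qquad X=x(1-x),\qquad Y=y(1-y).$$
The expected payoffs of A and B take the form
$$u=u_0+u_1q+a\,pq,\qquad v=v_0+v_1p-b\,pq,$$
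where $a,b>0$ and $u_0,v_0$ are the equilibrium payoffs. We call the game *balanced* if $u_0=v_0$ and $u_1=v_1=0$. Matching pennies, the example that Posch simulates, is balanced.

Each player starts with an urn containing positive amounts of two types of balls, of total amount 1. In every round the players independently draw their actions according to the proportions in their urns. Each then adds an amount of the drawn type equal to the payoff received.

A *schedule* is a finite or infinite deterministic sequence of integers $1=n_0<n_1<\cdots$. At the start of round $n_k$, each urn is rescaled to the total $n_k$ with its proportions unchanged. We put
$$N(n)=\#\{k\ge1:n_k\le n\},\qquad h_k=\frac{n_{k+1}-n_k}{n_k}.$$
An infinite schedule is *regular* if $h_k\to0$ and $\sum|h_{k+1}-h_k|<\infty$. Posch's schedule consists of all rounds. It is regular, with $h_k=1/(k+1)$.

## 3 The Expected Motion

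Let $nr_n$ and $ns_n$ be the totals in the two urns at round $n$. The state $w_n=(x_n,y_n,r_n,s_n)$ lies in $Q\times[\mu_0,\mu_1]^2$, where $\mu_0$ and $\mu_1$ are the smallest and largest of the numbers $1,a_{ij},b_{ji}$. Between normalizations, the expected motion in logarithmic time is
$$\dot x=\frac{aXq}{r},\qquad \dot y=-\frac{bYp}{s},\qquad \dot r=u-r,\qquad \dot s=v-s.\tag{2}$$
A dot will always denote a derivative along (2). A normalization resets $r$ and $s$ to 1.

If $r$ and $s$ are held at 1, then $z$ follows the replicator field $f=(aXq,-bYp)$. Its closed orbits are the positive level sets of
$$K(z)=\int_{x^*}^x\frac{p}{aX}\,dx+\int_{y^*}^y\frac{q}{bY}\,dy.$$
Up to an affine change, $K$ is the logarithm of the invariant used by Posch. It has a nondegenerate minimum $0$ at $\theta$ and tends to infinity at the boundary of $Q$. Along (2) it is no longer constant:
$$\dot K=-\frac{pq\,(r-s)}{rs}.\tag{3}$$

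We say that the process *cycles* if
$$0<\liminf K(z_n)\le\limsup K(z_n)<\infty.$$
The polar angle $\phi$ of $z-\theta$ satisfies
$$\dot\phi=-\frac{aXq^2/r+bYp^2/s}{p^2+q^2}.\tag{4}$$
It follows that almost every cycling path turns around $\theta$ forever (see the remark after Lemma 1). For Posch's schedule this is the cycling of his Theorem 4.

When payoffs exceed 1, normalization can make a player abandon an action for good (Posch, 1997; Hopkins and Posch, 2005; compare Lamberton *et al.*, 2004). To set this effect aside we introduce the event
$$\mathcal G=\Big\{\sum_n e_n<\infty\Big\},\qquad e_n=\frac1{n^2}\Big(\frac1{X_n}+\frac1{Y_n}\Big).$$
Every cycling path belongs to $\mathcal G$.

**Proposition 1** *If no payoff exceeds 1, or more generally if $\mu_1^{N(n)}=O((\log n)^{1/4})$, then $\mathbb P(\mathcal G)=1$.*

## 4 Convergence Results

Between normalizations, a player who earns more collects more balls and so adapts more slowly. Averaged over an orbit, this acts as friction. A gap of relative length $h$ lowers $K$ by an amount of order $h^2$.

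**Proposition 2** *If the schedule is regular and $\sum h_k^2=\infty$, then $z_n\to\theta$ a.s. on $\mathcal G$.*

For arbitrary schedules averaging is not available. We use a Lyapunov function for (2) and bound the effect of each normalization on it.

**Proposition 3** *For any schedule, the following hold a.s. on $\mathcal G$.*

*(a) If $\liminf N(n)/\log n=0$, then $\liminf K(z_n)=0$.*

*(b) If the game is balanced and $\liminf N(n)/(\log n)^2<\infty$, then $z_n\to\theta$.*

A long gap brings the process within a negative power of $\log n$ of the equilibrium. Each later normalization can enlarge this distance only by a bounded factor. This gives the next result.

**Proposition 4** *There is a $c_0>0$, depending only on the game, such that $z_n\to\theta$ a.s. whenever $N(n)\le c_0\log\log n$ for all large $n$.*

## 5 Cycling

When the total friction is finite, Posch's cycles survive.

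**Proposition 5** *Let the schedule be infinite with $\sum h_k^2<\infty$. Then $\mathbb P(\mathcal G)>0$, and a.s. on $\mathcal G$ the sequence $K(z_n)$ converges to a limit in $(0,\infty)$.*

A gap lowers $K$ only on average. Unless the game is balanced, there are positions on an orbit at which a gap raises $K$. One long gap per revolution can then lock the process to the schedule.

**Proposition 6** *If the game is not balanced, there is a schedule with $N(n)=O(\log n)$ under which the process cycles with positive probability.*

If $u_0\ne v_0$, normalizations in a suitable geometric progression turn the equilibrium into a saddle. A short burst of them undoes the slow convergence of a very long gap.

**Proposition 7** *If $u_0\neq v_0$, there is a schedule with $N(n)=O(\log\log n)$ under which $z_n$ a.s. fails to converge.*

## 6 Classification of the Schedules

Propositions 1, 2 and 5 settle the regular schedules.

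**Theorem 1** *Under a regular schedule, the process cycles with positive probability if and only if*
$$\sum_k\Big(\frac{n_{k+1}-n_k}{n_k}\Big)^2<\infty.$$
*If no payoff exceeds 1, the process a.s. approaches a closed replicator orbit around $\theta$ when the sum is finite, and a.s. converges to $\theta$ when it is infinite.*

For example, let $d>1$ and $n_k=\lfloor\exp(k^{1/d})\rfloor$ for large $k$. This schedule is regular, with $N(n)\sim(\log n)^d$ and $h_k\sim k^{1/d-1}/d$. Cycling is therefore possible exactly when $d>2$.

For arbitrary schedules, Propositions 3 and 6 give the following.

**Theorem 2** *Every schedule under which cycling has positive probability satisfies $\liminf N(n)/\log n>0$. If the game is not balanced, some such schedule has $N(n)=O(\log n)$. If the game is balanced, every such schedule has $N(n)/(\log n)^2\to\infty$.*

Finally, Propositions 4 and 7 determine how few normalizations can prevent convergence.

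**Theorem 3** *In every game satisfying (1), $N(n)=o(\log\log n)$ implies $z_n\to\theta$ a.s. If the equilibrium payoffs of the players differ, there is a schedule with $N(n)=O(\log\log n)$ under which convergence has probability zero.*

The hypothesis $u_0\ne v_0$ cannot simply be omitted, by Propositions 1 and 3(b). For unbalanced games with $u_0=v_0$, the least order that prevents convergence lies between $\log\log n$ and $\log n$, and we have not determined it.

## 7 Appendix

The positive constants $c,C$ may change from line to line. We write $\mathbb E_n,\mathbb P_n$ for conditioning on the history before the draws of round $n$, and put $\rho=|z-\theta|$. Note that $K\ge c\rho^2$. We use standard martingale theory as in Williams (1991), including the fact that a martingale with bounded increments is a.s. $o(n^{2/3})$.

Let $w_n^-$ be the state at round $n$ before the normalization, if there is one. The *duration* of an interval of rounds $[m,n]$ is $\log(n/m)$. A *stretch* is an interval with no normalization strictly inside it. At its right end the state is read as $w_n^-$.

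**Lemma 1** *Let $V(w)=g_1(x)+g_2(y)+g_3(w)$, where $g_3$ is $C^2$ on the closed state space, $g_1,g_2\in C^2(0,1)$, and $Xg_1',X^2g_1'',Yg_2',Y^2g_2''$ are bounded. Define $\epsilon_n$ by*
$$V(w_{n+1}^-)-V(w_n)=\dot V(w_n)/n+\epsilon_n.$$

*(a) The series $\sum\epsilon_n$ converges a.s. on $\mathcal G$.*

*(b) Fix $M$. Almost surely, for all large $m$, we have $|\sum_{l=m}^{n-1}\epsilon_l|\le m^{-1/3}$ whenever $K(z_l)\le M$ for $m\le l<n$.*

*(c) Let $[m,n]$ be a stretch of duration at most $T$. With $\mathbb P_m$-probability at least $1-C_Tm^{-1/3}$, every $w_l$ in it is within $C_Tm^{-1/3}$ of the solution of (2) started at $w_m$, taken at time $\log(l/m)$.*

*(d) Each nonempty open subset of $Q$ contains $z_n$ with positive probability for all large $n$.*

**Proof:** If A receives $\pi$, the increment $\Delta x_n=x_{n+1}-x_n$ is $(1-x_n)\pi/(nr_n+\pi)$ after action 1 and $-x_n\pi/(nr_n+\pi)$ after action 2. Hence
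$$\mathbb E_n\Delta x_n=X_n\Big(\frac{aq_n}{nr_n}+O(n^{-2})\Big),\qquad \mathbb E_n(\Delta x_n)^2\le\frac{CX_n}{n^2},$$
and $X\ge cX_n$ between $x_n$ and $x_{n+1}$. Also $r_{n+1}^--r_n=(\pi-r_n)/(n+1)$. The corresponding statements hold for B. Taylor's formula gives
$$|\mathbb E_n\epsilon_n|+\mathbb E_n\epsilon_n^2\le Ce_n.\tag{5}$$
A martingale converges a.s. on the event that its conditional variances are summable. This proves (a).

On $\{K(z_n)\le M\}$ we have $e_n=O(n^{-2})$. So $\sum n^{2/5}\epsilon_n\mathbf 1\{K(z_n)\le M\}$ converges a.s., and (b) follows by partial summation.

For the coordinates of $w$, (5) holds with $n^{-2}$ in place of $e_n$. By Doob's inequality, the partial sums of their errors from round $m$ onward stay below $m^{-1/3}$, except with probability $Cm^{-1/3}$. The field (2) is Lipschitz, so Gronwall's lemma gives (c).

For (d) we steer the process as in Lemma 6 of Posch (1994). Fix an interior target point. Let each player take action 1 exactly when its probability is below the target coordinate. Each coordinate then moves towards its target in steps of exact order $1/n$, and so converges to it. Every finite initial part of this path has positive probability. □

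The proof of (b) also applies to the increments of the angle $\phi$ while $z_n$ stays in a compact subset of $\operatorname{int}Q\setminus\{\theta\}$. By (4), almost every cycling path therefore rotates clockwise, up to a convergent error, at a speed bounded above and away from zero in logarithmic time.

**Proof of Proposition 1:** Let $k_n$ count the rounds before $n$ in which A took action 1. A normalization multiplies the contents of an urn by at least $1/\mu_1$. Hence
$$nx_n\ge c\,\mu_1^{-N(n)}(1+k_n)\ge c\,(1+k_n)(\log n)^{-1/4}.$$
By the conditional Borel–Cantelli lemma, a.s. $k_n\sim\sum_{l<n}x_l\ge c(\log n)^{3/4}$. Inserting this in the display and summing again gives $k_n\ge c(\log n)^{3/2}$ for large $n$. Thus $nx_n\ge c(\log n)^{5/4}$ eventually, and $\sum1/(n^2x_n)<\infty$. The same argument applies to $1-x_n$, $y_n$ and $1-y_n$. □

We shall twice use the polynomial $\chi=pq(q^2-p^2)$, for which
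$$\dot\chi=\frac{aX}{r}(q^4-3p^2q^2)+\frac{bY}{s}(p^4-3p^2q^2).\tag{6}$$

**Proof of Proposition 2:** We work on $\mathcal G$. Put $Z_k=z_{n_k}$, and let $\eta_k$ denote the general term of a convergent series, which may change from line to line.

For $n_k\le n<n_{k+1}$ we have $w_n=(Z_k,1,1)+O(h_k)$. Moreover $n(r_n-s_n)$ is the sum of the payoff differences since round $n_k$. Therefore
$$n(r_n-s_n)=(n-n_k)\big((u-v)(Z_k)+O(h_k)\big)+O(n^{2/3}).$$
Insert this in (3) and sum over the gap. The last term contributes $O(n^{-4/3})$ per round, so Lemma 1(a) gives
$$K(Z_{k+1})-K(Z_k)=-\tfrac12h_k^2\,\big(pq(u-v)\big)(Z_k)+O(h_k^3)+\eta_k.\tag{7}$$

The leading term may have either sign, so we correct $K$. Let $\Theta=g_1(x)+g_2(y)-\chi$, where $g_1(x^*)=g_2(y^*)=0$ and
$$g_1'=\frac{p\,(u_0-v_0-v_1p)}{aX},\qquad g_2'=-\frac{u_1q^2}{bY}.$$
Then $|\Theta|\le CK$ and $f\cdot\nabla(g_1+g_2)=pq(u-v)-(a+b)p^2q^2$. Since $X,Y\le1/4$, formula (6) with $r=s=1$ yields
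$$G:=pq(u-v)-f\cdot\nabla\Theta\ \ge\ \tfrac14(a+b)p^2q^2+aXq^4+bYp^4.$$
So $G$ is a polynomial which is positive on all of $Q\setminus\{\theta\}$. As $\dot\Theta$ is Lipschitz in $w$, Lemma 1(a) also gives
$$\Theta(Z_{k+1})-\Theta(Z_k)=h_k\,(f\cdot\nabla\Theta)(Z_k)+O(h_k^2)+\eta_k.\tag{8}$$

Put $V_k=K(Z_k)+\frac12h_k\Theta(Z_k)$. For large $k$ it lies between $K(Z_k)/2$ and $2K(Z_k)$. A convergent series remains convergent when its terms are multiplied by a sequence of bounded variation. Hence (7), (8) and regularity imply
$$V_{k+1}\le(1+\beta_k)V_k-\tfrac12h_k^2\big(G(Z_k)-Ch_k\big)+\eta_k,\qquad \beta_k=C|h_{k+1}-h_k|.$$
Let $\tilde V_k=V_k/\prod_{l<k}(1+\beta_l)$. The product converges.

Fix $\epsilon>0$. For large $k$ we have $\tilde V_{k+1}\le\tilde V_k+o(1)$. If also $\tilde V_k\ge\epsilon$, then $\tilde V_{k+1}\le\tilde V_k-c_\epsilon h_k^2+\eta_k$. Since $\sum h_k^2=\infty$, we get $\tilde V_k<\epsilon$ infinitely often. Since $\sum\eta_k$ converges, a sufficiently late excursion above $\epsilon$ cannot reach $2\epsilon$. Thus $Z_k\to\theta$, and $h_k\to0$ gives $z_n\to\theta$. □

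We next construct the Lyapunov function. Let $c_{ij}$ be the value of $pq$ at the vertex of $Q$ where $(i,j)$ is played. It is positive for $i=j$ and negative otherwise. We claim that there are positive weights with
$$\sigma_ia_{ij}-\tau_jb_{ji}=c_{ij}\qquad(i,j=1,2).\tag{9}$$
Indeed, these equations read
$$\sigma_1=\frac{\tau_1b_{11}+|c_{11}|}{a_{11}},\quad \tau_2=\frac{\sigma_1a_{12}+|c_{12}|}{b_{21}},\quad \sigma_2=\frac{\tau_2b_{22}+|c_{22}|}{a_{22}},\quad \tau_1=\frac{\sigma_2a_{21}+|c_{21}|}{b_{12}}.$$
Successive substitution expresses $\tau_1$ as an affine function of itself. The constant term is positive, and the slope lies in $(0,1)$ by (1). This proves the claim.

Put $\sigma=\sigma_1x+\sigma_2(1-x)$ and $\tau=\tau_1y+\tau_2(1-y)$, and define
$$R=r\sigma,\qquad S=s\tau,\qquad D=R-S,$$
$$F(z)=\int_{x^*}^x\frac{p}{aX\sigma}\,dx+\int_{y^*}^y\frac{q}{bY\tau}\,dy,\qquad L=F+\frac{D^2}{2RS}.$$
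Then $cK\le F\le CK$. The numbers $nR_n$ and $nS_n$ are weighted counts of the balls. By (9), a round in which $(i,j)$ is played adds exactly $c_{ij}$ to their difference $nD_n$.

**Lemma 2** *We have*
$$\dot F=-\frac{pqD}{RS},\qquad\dot D=pq-D,\qquad\dot L\le-cD^2.$$
*There is also a function $W$, with $W-F$ smooth on the closed state space, such that*
$$c(K+D^2)\le W\le C(K+D^2),\qquad \dot W\le-c\min(W,1)^2.$$

**Proof:** Let $\bar u,\bar v\ge c$ be the expectations of $\sigma_ia_{ij}$ and $\tau_jb_{ji}$ under $z$. From (2) we get $\dot R=\bar u-R$ and $\dot S=\bar v-S$, and (9) gives $\bar u-\bar v=pq$. Also $\dot F=pq(1/R-1/S)$. This proves the two identities, and then
$$\dot L=-\frac{D^2}{2RS}\Big(\frac{\bar u}{R}+\frac{\bar v}{S}\Big)\le-cD^2.$$

The derivative of $Dpq$ is $p^2q^2+O(|D|\rho^2)$. Let $J=C_1Dpq+\chi$ with $C_1$ large. By (6),
$$\dot J\ge c\,(p^2q^2+Xq^4+Yp^4)-C|D|\rho^2\ge c\rho^4-CD^2.$$
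Here the bracket is at least $c\rho^4$. This is clear near $\theta$, and elsewhere it follows from positivity and compactness. Since $|J|\le C\rho^2$, the function $W=L-\epsilon J$ is comparable to $K+D^2$ for small $\epsilon$. It satisfies $\dot W\le-c(D^2+\rho^4)\le-c\min(W,1)^2$. □

A normalization leaves $F$ unchanged, so it changes $W$ by at most a constant. By Lemma 1(a), a.s. on $\mathcal G$,
$$W_n+c\sum_{l<n}\frac{\min(W_l,1)^2}{l}\le CN(n)+O(1).\tag{10}$$

**Proof of Proposition 3:** (a) If $\liminf K(z_n)>0$, the sum in (10) is eventually at least a positive multiple of $\log n$. This contradicts the hypothesis.

(b) In a balanced game $u-v=(a+b)pq$, so all four weights equal $1/(a+b)$. A normalization therefore sets $D$ to zero, and lowers $L$ by at least $c(D_{n_k}^-)^2$. By Lemmas 1(a) and 2, a.s. on $\mathcal G$ the sequence $L_n$ converges and
$$\sum_k(D_{n_k}^-)^2+\sum_nD_n^2/n<\infty.\tag{11}$$

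Between normalizations $D$ moves by $O(1/n)$ per round. So if $|D_n|\ge\epsilon$, then $|D|$ stays above $\epsilon/2$ either for a duration $c\epsilon$ or until the next normalization. Hence (11) forces $D_n\to0$. Thus $F_n$ converges, and the path either tends to $\theta$ or cycles.

Suppose that it cycles. By the remark after Lemma 1, there are $T,\kappa>0$ such that every late interval $[e^{iT},e^{(i+1)T})$ contains a subinterval $I_i$ of duration $\kappa$ on which $pq\ge\kappa$. Sum the increments of $D$ over $I_i$. Using $\dot D=pq-D$, Lemma 1(a) and $D_n\to0$, we obtain
$$\sum_{n_k\in I_i}D_{n_k}^-\ge\kappa^2-o(1).$$
For large $i$, the number $N_i$ of normalizations in $I_i$ is thus positive. The Cauchy–Schwarz inequality and (11) give $\sum1/N_i<\infty$. A second application of the inequality gives
$$N(e^{2iT})\ge\sum_{l=i}^{2i-1}N_l\ge i^2\Big/\sum_{l\ge i}\frac1{N_l}.$$
Hence $N(n)/(\log n)^2\to\infty$, contrary to the hypothesis. □

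**Lemma 3** *There is a constant $C_0\ge1$, depending only on the game, such that a.s. the following holds for all stretches $[m,n]$ with $m$ large. For $m\le l\le n$,*
$$|D_l|\le \frac{C}{l}\Big(m+\sum_{i=m}^{l-1}F_i\Big)+l^{-1/3}.\tag{12}$$
*If moreover $F_l\le1$ for $m\le l<n$ and $\sum_{l=m}^{n-1}F_l/l\le1$, then*
$$F_m/C_0-C_0m^{-1/3}\le F_n\le C_0(F_m+m^{-1/3}).\tag{13}$$

**Proof:** Within a stretch, the increments of $lD_l$ are the numbers $c_{ij}$ of the profiles played. They are bounded and have conditional mean $p_lq_l$. Since $|pq|\le CF$, we get (12).

Under the additional hypotheses, (12) yields $\sum_{l=m}^{n-1}|D_l|/l\le C$ after an exchange of summations. By Lemma 2,
$$F_{l+1}=(1+\gamma_l)F_l+\epsilon_l,\qquad|\gamma_l|\le C|D_l|/l.$$
The products $\Pi_l=\prod_{i=m}^{l-1}(1+\gamma_i)$ and their reciprocals are therefore bounded and of bounded variation, uniformly in the stretch. Now $F_n/\Pi_n=F_m+\sum_{l=m}^{n-1}\epsilon_l/\Pi_{l+1}$. Partial summation and Lemma 1(b) give (13). □

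**Proof of Proposition 4:** For small $c_0$, Proposition 1 gives $\mathbb P(\mathcal G)=1$. Take $n$ large and put $t=\log n$. The rounds between $\sqrt n$ and $n$ split into at most $N(n)+1$ stretches. One of them has duration at least $t^{2/3}$.

By (10), $W=O(\log t)$ at the start of this stretch. By Lemmas 1(a) and 2, $W$ falls below 1 within a duration $O(\log t)$ and stays below 2 for the rest of the stretch. From then on, Lemma 1(b) bounds the accumulated errors by $n^{-1/6}$. Within a further duration $O(t^{1/2})$, therefore, $W$ falls below $t^{-1/4}$, and it remains below $2t^{-1/4}$. So $F\le Ct^{-1/4}$ at the end of the stretch.

We claim that there are constants $C_2>1$ and $\eta_0>0$, depending only on the game, with the following property. If a stretch starts at $m\ge\sqrt n$ with $F_m\le\eta$, where $t^{-1/4}\le\eta\le\eta_0$, then $F\le C_2\eta$ throughout that stretch.

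Choose $\eta_0<1$ so small that $2C_0\eta(2+\log(1/\eta))\le1$ for all $\eta\le\eta_0$. Induction with (13) gives $F_l\le2C_0\eta$ up to round $\lceil m/\eta\rceil$. If the stretch lasts that long, (12) gives $|D|\le C\eta$ at this round, and so $W\le C\eta$. By Lemmas 1(b) and 2, $W$ can rise by at most $m^{-1/3}\le\eta$ during the remainder of the stretch. This proves the claim.

Apply the claim successively to the stretches that follow the long one. If $c_0\log C_2\le1/8$, all the resulting bounds stay below $\eta_0$, and
$$F_n\le Ct^{-1/4}C_2^{N(n)}\le Ct^{-1/8}.$$
Hence $z_n\to\theta$. □

**Lemma 4** *Let $(V,d)$ be either $(K,r-s)$ or $(F,D)$, and let $\gamma_n\ge0$ be deterministic and summable. The event that $z_n\to\theta$ and $|d_n|\le n\gamma_n$ for all large $n$ has probability zero.*

**Proof:** Let $U$ be a small ball around $\theta$. Start at a late round $n$, and stop at the first $l\ge n$ with $z_l\notin U$ or $|d_l|>l\gamma_l$. Write $V_l$ for the stopped values of $V(z_l)$. Let $A_n$ be the event that we never stop and $z_l\to\theta$.

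In both cases $|\dot V|\le C|d|V$. The Hessian of $V$ is positive definite near $\theta$, and in $U$ the steps of $z_l$ have exact order $1/l$. So before stopping, Taylor's formula gives
$$\mathbb E_l\Delta V_l=\beta_l+O(\gamma_lV_l),\qquad \frac c{l^2}\le\beta_l\le\frac C{l^2},\qquad(\Delta V_l)^2\le\frac{CV_l}{l^2}+\frac C{l^4}.$$
The first-order error $O(\rho/l^2)$ has been absorbed in $\beta_l$, since $U$ is small.

Put $\kappa=V_n+1/n$. Gronwall's lemma yields first $\mathbb E_nV_l\le C\kappa$ and then $\mathbb E_nV_l^2\le C\kappa^2$, for all $l\ge n$. If $\mathbb P_n(A_n)\ge1/2$, then for large $n$ and $l\ge2n$,
$$\mathbb E_nV_l\ge V_n+\frac cn-C\kappa\sum_{i\ge n}\gamma_i\ge c\kappa.$$
The Paley–Zygmund inequality then gives $\mathbb P_n(V_l\ge c\kappa/2)\ge c'$ for all such $l$. Hence $\mathbb P_n(\limsup V_l>0)\ge c'$.

In either case $\mathbb P_n(A_n)\le\max(1/2,1-c')$. Since $A_m\subseteq A_n$ for $m\le n$, Lévy's zero-one law shows that every $A_m$ is null. Their union contains the event in the statement. □

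**Proof of Proposition 5:** For $n_k\le n<n_{k+1}$ we have $|r_n-s_n|\le n\gamma_n$, where $\gamma_n=Ch_k/n$. Moreover $\sum\gamma_n\le C\sum h_k^2<\infty$. By (3) and Lemma 1(a), $K(z_n)$ has a finite limit a.s. on $\mathcal G$. By Lemma 4 the limit is positive.

By Lemma 1(d), the event $|K(z_m)-1|<1/4$ has positive probability for large $m$. On it, stop the process when $K$ leaves $[1/2,2]$. The total drift after round $m$ is at most $C\sum_{n\ge m}\gamma_n$. By (5) and Doob's inequality, the conditional probability of ever stopping tends to zero as $m\to\infty$. Hence $\mathbb P(\mathcal G)>0$. □

For the last two propositions, let $\Psi_\delta(z)$ be the $z$-component at time $\delta$ of the solution of (2) started at $(z,1,1)$. It describes a single gap of duration $\delta$.

**Proof of Proposition 6:** Let $f_t$ be the replicator flow. In the coordinates $\log\frac x{1-x},\log\frac y{1-y}$ its field is $(aq,-bp)$, and it preserves area. At a short time $t$ after a normalization we have $1/r=1+t(1-u)+O(t^2)$, and likewise for $s$. In these coordinates, therefore,
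$$f_{-\delta}\circ\Psi_\delta=\mathrm{id}+\tfrac12\delta^2g+O(\delta^3),\qquad g=\big(aq(1-u),\,-bp(1-v)\big),\tag{14}$$
with the remainder controlled in $C^2$ on compact sets. Direct computation gives
$$\Gamma:=g\cdot\nabla K=-pq(u-v),\qquad \operatorname{div}g=-a^2Xq^2-b^2Yp^2.$$

*Choice of an orbit.* The period $T(K)$ of the replicator orbits is analytic on $(0,\infty)$. It is unbounded, because large orbits pass close to the vertices of $Q$, which are rest points. So there are arbitrarily small $K_0$ with $T'(K_0)\ne0$.

The function $\Gamma$ vanishes at the four points of the orbit $\{K=K_0\}$ where $pq=0$. Its derivative along $f$ there equals
$$-aXq^2(u_0-v_0+u_1q)\ \text{ if }p=0,\qquad bYp^2(u_0-v_0-v_1p)\ \text{ if }q=0.$$
If $u_0\ne v_0$, these two expressions have opposite signs on small orbits. If $u_0=v_0$, then $u_1\ne0$ or $v_1\neq0$, and one of the expressions takes both signs. So we can fix $K_0$ and one of the four points, $z^\circ$, at which
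$$(f\cdot\nabla\Gamma)(z^\circ)\;T'(K_0)>0.$$

*An attracting fixed point.* Put $T_0=T(K_0)$ and $P_\delta=f_{T_0-\delta}\circ\Psi_\delta$. Near $z^\circ$ use coordinates $(K,t)$, where $t$ is the time of the replicator flow measured from the axis through $z^\circ$. By (14),
$$P_\delta(K,t)=\big(K+\tfrac12\delta^2\Gamma(K,t)+O(\delta^3),\ \ t+T_0-T(K)+O(\delta^2)\big).$$
The equations for a fixed point are $\Gamma+O(\delta)=0$ and $T_0-T(K)+O(\delta^2)=0$. At $\delta=0$ they are solved by $z^\circ$, with Jacobian determinant $\Gamma_tT'\neq0$. The implicit function theorem gives a fixed point within $O(\delta)$ of $z^\circ$. The derivative $P_\delta'$ at this point satisfies $\operatorname{tr}P_\delta'\to2$ and, for small $\delta>0$,
$$\det(P_\delta'-I)=\tfrac12\delta^2\Gamma_tT'+O(\delta^3)>0,\qquad \det P_\delta'=1+\tfrac12\delta^2\operatorname{div}g(z^\circ)+O(\delta^3)<1.$$
So the characteristic polynomial is positive at $\pm1$ and has constant term in $(0,1)$. Both eigenvalues therefore lie inside the unit circle. Fix such a $\delta$.

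*The schedule.* Let $\delta'=(T_0-\delta)/\ell$ for an integer $\ell$. By (14), $\Psi_{\delta'}^{\ell}\to f_{T_0-\delta}$ in $C^1$ on compact sets as $\ell\to\infty$. For large $\ell$, the map $P=\Psi_{\delta'}^{\ell}\circ\Psi_\delta$ thus has a linearly attracting fixed point $\bar z\in\operatorname{int}Q\setminus\{\theta\}$. For all large $i$, normalize at the rounds
$$m_i=\lfloor e^{iT_0}\rfloor\qquad\text{and}\qquad\lfloor e^{iT_0+\delta+j\delta'}\rfloor,\quad0\le j<\ell.$$
Then $N(n)=O(\log n)$.

In a suitable norm, $P$ contracts a small ball around $\bar z$. By Lemma 1(d), $z_{m_i}$ lies in this ball with positive probability for large $i$. By Lemma 1(c), with conditional probability $1-O(m_i^{-1/3})$, each later period $[m_l,m_{l+1}]$ follows the deterministic path from $z_{m_l}$ to within $O(m_l^{-1/3})$. On this event $z_{m_l}\to\bar z$, and $z_n$ approaches the periodic path through $\bar z$. That path avoids $\theta$ and the boundary of $Q$, since both are invariant under (2). Hence the process cycles. □

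**Lemma 5** *Under a finite schedule, a.s. $z_n\to\theta$ and $F_n\ge(\log n)^{-3}$ for all large $n$.*

**Proof:** Convergence is a case of Proposition 4. If $F_n\le(\log n)^{-2}$ for all large $n$, then (12) gives $|D_n|\le(\log n)^{-3/2}$ eventually. By Lemma 4 this has probability zero. So $F_m>(\log m)^{-2}$ for infinitely many $m$.

Given a large $n$, take the last such $m\le n$. If $m=n$ we are done. Otherwise $[m,n]$ satisfies the hypotheses of (13), and $F_n\ge(\log m)^{-2}/(2C_0)\ge(\log n)^{-3}$. □

Let $X^*,Y^*$ be the values of $X,Y$ at $\theta$. From now on we use
$$\zeta=\Big(p\sqrt{\frac{u_0}{aX^*}},\ q\sqrt{\frac{v_0}{bY^*}}\Big),\qquad \omega=\sqrt{\frac{abX^*Y^*}{u_0v_0}}.$$

**Lemma 6** *If $u_0\ne v_0$, there is a $\delta>0$ for which the derivative of $\Psi_\delta$ at $\zeta=0$ is symmetric, with eigenvalues $\lambda>1$ and $1/\lambda$.*

**Proof:** Put $\nu=e^t$, $\alpha=1/u_0-1$ and $\beta=1/v_0-1$. On the solution of (2) from $(\theta,1,1)$ we have $\nu r=u_0(\nu+\alpha)$ and $\nu s=v_0(\nu+\beta)$. The derivative of $\Psi_{\log\nu}$ at $\zeta=0$ is thus the fundamental matrix $M(\nu)$, with $M(1)=I$, of
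$$(\nu+\alpha)\frac{d\zeta^{(1)}}{d\nu}=\omega\zeta^{(2)},\qquad(\nu+\beta)\frac{d\zeta^{(2)}}{d\nu}=-\omega\zeta^{(1)}.$$
Its determinant is 1.

Let $A$ and $B$ be the squared lengths of its rows. Then $A+B\ge2$, with equality only if $M$ is a rotation. The differential equations give $(\nu+\alpha)A'+(\nu+\beta)B'=0$, whence
$$\frac d{d\nu}\big[(\nu+\alpha)(A-1)+(\nu+\beta)(B-1)\big]=A+B-2\ge0.$$
As $\alpha\ne\beta$, the matrix $M'(1)$ is not skew-symmetric. So $M(\nu)$ is not a rotation for $\nu$ slightly above 1, and the bracket is positive for all $\nu>1$. A rotation has $A=B=1$. Hence $M(\nu)$ is not a rotation for any $\nu>1$.

Take the polar decomposition $M=O\Sigma$, with $O$ a rotation and $\Sigma$ positive definite. Nonzero solutions turn clockwise at speed at least $\omega/(\nu+\max(\alpha,\beta))$, so their angle is unbounded. Since $\Sigma$ turns every vector by less than $\pi/2$, the continuous angle of $O$ is unbounded too. Thus $O=I$ for some $\nu>1$, and there $M=\Sigma\ne I$. □

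**Proof of Proposition 7:** Fix $\delta$ as in Lemma 6. Rotate the coordinates so that the derivative is $M=\operatorname{diag}(\lambda,1/\lambda)$. A *burst at $m$* consists of normalizations at the rounds
$$m_j=\lfloor me^{j\delta}\rfloor,\qquad0\le j\le j(m):=\lceil4\log\log m/\log\lambda\rceil.$$
By Lemma 1(c), with probability $1-O(m^{-1/3})$ we have throughout the burst
$$\zeta_{m_{j+1}}=M\zeta_{m_j}+O(|\zeta_{m_j}|^2+m^{-1/3}).\tag{15}$$
Let $\mathcal C$ be the cone $|\zeta^{(2)}|\le|\zeta^{(1)}|$. There is an $\epsilon_0>0$ such that, for large $m$, (15) has the following consequence:
$$\zeta_{m_j}\in\mathcal C,\quad m^{-1/4}\le|\zeta_{m_j}|\le\epsilon_0\quad\Longrightarrow\quad\zeta_{m_{j+1}}\in\mathcal C,\quad|\zeta^{(1)}_{m_{j+1}}|\ge\sqrt\lambda\,|\zeta^{(1)}_{m_j}|.\tag{16}$$

*Claim.* Given a finite schedule and $\epsilon>0$, there are arbitrarily large $m$ with the following property. If a burst at $m$ is appended, then with probability at least $1-\epsilon$ we have $|\zeta_m|<\epsilon_0/2$ and $|\zeta_{m_j}|>\epsilon_0$ for some $j\le j(m)$.

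Under the finite schedule, Lemma 5 gives a.s. $\zeta_n\to0$ and $|\zeta_n|\ge c(\log n)^{-3/2}$ eventually. The average payoffs converge, so $(r_n,s_n)\to(u_0,v_0)$. Let $O_t$ be the clockwise rotation through the angle $\omega t$. By (2), Lemma 1(b) and Gronwall's lemma, a.s.
$$\zeta_{\lfloor ne^t\rfloor}=O_t\zeta_n+o(|\zeta_n|)\qquad\text{uniformly for }0\le t\le\pi/\omega.$$

Take an integer $\ell>4/\epsilon$ and consider the candidates $m=\lfloor ne^{i\pi/(\ell\omega)}\rfloor$ for $0\le i<\ell$. Call $m$ *bad* if $\zeta_m$ is within the angle $\pi/(3\ell)$ of the second coordinate axis. With probability tending to one as $n\to\infty$, at most one candidate is bad. For each large $n$ we can therefore fix a candidate $m$ which is bad with probability at most $2/\ell<\epsilon/2$. Append the burst there. This does not alter $\zeta_m$.

There is a $j_0$, depending only on $\ell$ and $\lambda$, such that if $m$ is not bad, the first coordinate of $M^{j_0}\zeta_m$ has modulus at least $3|\zeta_m|$. The second has modulus at most $|\zeta_m|$. By (15) and the bounds on $\zeta_m$, with probability tending to one,
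$$|\zeta_{m_{j_0}}-M^{j_0}\zeta_m|\le|\zeta_m|.$$
If $m$ is not bad, it follows that $\zeta_{m_{j_0}}\in\mathcal C$ and that its first coordinate has modulus at least $c(\log m)^{-3/2}$.

If $|\zeta_{m_j}|$ stayed at most $\epsilon_0$ for the whole burst, (16) would now give
$$\epsilon_0\ge c\,\lambda^{(j(m)-j_0)/2}(\log m)^{-3/2}\ge c\,\lambda^{-j_0/2}(\log m)^{1/2}.$$
This is false for large $m$, and the claim follows.

Apply the claim successively with $\epsilon=2^{-i}$, $i=1,2,\dots$. At each stage choose $m$ after the previous burst, and so large that $\log\log m$ exceeds the number of normalizations used so far. The resulting schedule has $N(n)=O(\log\log n)$. Later bursts do not affect the earlier events. By the Borel–Cantelli lemma, a.s. both $|\zeta_n|<\epsilon_0/2$ and $|\zeta_n|>\epsilon_0$ occur infinitely often. □
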